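# Provable Reversal of Hierarchical Concept Structure under Weakly Regularized Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning can copy a taxonomy from image embeddings into text embeddings. Nguyen, Ding, MacDonald and Vidal proved this for strongly regularized InfoNCE with fixed images, measuring hierarchy by *Hierarchical Angular Separation* (HAS). They left weak regularization and unit-norm embeddings open. We show that in both cases the hierarchy can be completely reversed. Fix a taxonomy, linearly independent leaf prototypes, and captions that use every ancestor. Suppose that images vary isotropically in high dimension and that the regularization or temperature lies in an explicit range. Then, with high probability, the global minimizer makes each concept less similar to every descendant than to every off-branch concept. The same minimizer predicts the captions of new images almost optimally. The cause is a term in the text Gram matrix proportional to the Laplacian of caption co-occurrence. On wide regular trees with orthonormal leaves and balanced captions, this term produces an all-or-nothing transition. Finally, consider a fixed instance for which the transfer theorem certifies HAS, with bounded variation parameter and $n$ images per leaf. The best possible regularization threshold in that theorem is $\Theta(n)$, whereas the original proof needs at least order $n^{5/2}$.

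## 1 Introduction

CLIP [1] is trained to match images with captions, and its embeddings also reflect which concepts are special cases of others. Nguyen et al. [2] describe this structure by HAS: `dog` should be closer in cosine to `labrador` than to `cat`. They explain text-side HAS in an unconstrained features model (UFM) with fixed image embeddings. A picture of a labrador may be captioned `labrador`, `dog` or `animal`, so each text embedding is drawn toward the average image in its subtree.

Their InfoNCE theorem requires a large regularization coefficient $\lambda$. Their experiments show transfer at much smaller values, and they list guarantees for weak regularization and for normalized embeddings as open problems. This leads to our question: *how much of the regularization can be removed before transfer fails, and what replaces it?*

We find that hypernym captions have a second effect, of the opposite sign. Some labrador images are captioned `dog` and others `labrador`, and only their individual variation distinguishes the two groups. Once the prototypes are fitted, the loss uses this variation to push the two captions apart. The captions `dog` and `cat` never compete for the same leaf, so they feel no such force. When this effect dominates, ancestors and descendants have negative cosine, while unrelated concepts are nearly orthogonal.

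**Paper Contributions.** We keep the loss and data model of [2]. Throughout, the taxonomy is fixed, the leaf prototypes are linearly independent, and each leaf is captioned by all nodes on its path. Items 1 and 2 assume isotropic variation of scale $\sigma$ in a large dimension $d$.

1. **Complete reversal at the global optimum.** In an explicit parameter range, every HAS inequality is reversed, under both ridge regularization and unit-norm constraints. Caption prediction remains nearly optimal (Theorem 4.2). When $d\gg n\gg\sigma^2d$, reversal also holds for all sufficiently small $\lambda$ (Theorem 4.3).

2. **Location of the transition.** For $\lambda\gg\sigma^2(d+n)$ and $n\gg\sigma^2d$, the text Gram matrix is approximately its noiseless value plus a graph Laplacian (Theorem 4.4). On wide regular trees of depth $L$ with orthonormal leaves and balanced captions, exact HAS turns into complete reversal at $\lambda\log(n/\lambda)\approx\sigma\sqrt{dn}/(L+1)$ (Corollary 4.5).

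3. **The optimal threshold for the transfer theorem.** For $\sigma\le1$, the InfoNCE theorem of [2] holds for $\lambda\ge Cn$. On every instance for which it certifies HAS, some variation allowed by its hypotheses causes complete reversal at $\lambda=cn$ (Theorem 4.6).

## 2 Related Work

**Hierarchy from Co-occurrence.** The closest work is [2]. Its failure examples omit captions or permute them, while our captions are complete and correct. It also observes numerically that variation first degrades transfer at the weakest regularization. Nava and Wyart [3] derive hierarchical geometry from word co-occurrence. Zhao et al. [4] find that semantic geometry under one-hot supervision can be transient and give way to an equiangular frame. In our setting the taxonomy remains visible at the optimum, with its sign reversed.

**Label Noise in Linear Classifiers.** It is known that noise can change a classifier's weights substantially without harming its predictions. Tsigler et al. [5] identify an orthogonal noise component in ridge regression with flipped binary labels. Beck et al. [6] show that, under logit regularization, weights orthogonal to the signal scale inversely with the noise. Thrampoulidis et al. [7] compute correlations between multiclass least-squares weights. Gao et al. [8] show that the CLIP gradient rewards non-semantic features once semantic learning saturates. Our mechanism belongs to this family. We determine the geometry that it produces on a taxonomy and the regularization at which it takes over.

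**Cosine Similarity within a Modality.** Steck et al. [9] show that rescaling symmetries can make learned cosines arbitrary, and Bouhsine [10] argues that normalization removes this freedom. Reversal does not come from such a symmetry: the ridge minimizer is unique, and our result also covers normalized embeddings.

## 3 Hierarchical Angular Separation and Its Complete Reversal

**Hierarchy.** Let $\mathcal T$ be a rooted tree with $M$ nodes and $m$ leaves. Write $L_k$ for the set of leaves in the subtree of $k$, and put $m_k=|L_k|$. An *anchor* is a node that is neither the root nor a leaf. We assume that an anchor exists and that the root has at least two children.

A triplet $(u,v,w)$ is *admissible* if $u$ is an anchor, $v$ is a strict descendant of $u$, and $w$ is *off-branch*, meaning neither in the subtree of $u$ nor an ancestor of $u$.

**Definition 3.1 (HAS [2] and complete reversal).** Embeddings $\{a_k\}$ satisfy *HAS* if $\cos(a_u,a_v)>\cos(a_u,a_w)$ for every admissible triplet. They are *completely reversed* if $\cos(a_u,a_v)<\cos(a_u,a_w)$ for every admissible triplet.

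Following [2], let $\mathrm{Viol}_\tau(u)$ be the percentage of off-branch $w$ with $\cos(a_u,a_w)\ge\min_v\cos(a_u,a_v)-\tau$, where $v$ ranges over the descendants of $u$. Complete reversal gives $\mathrm{Viol}_0(u)=100\%$ at every anchor. This remains true if the minimum is replaced by any percentile.

## 4 Provable Reversal of Hierarchical Angular Separation in Text Embeddings

We first prove reversal (Section 4.2), then locate the transition (Section 4.3). Section 4.4 gives matching bounds on the regularization needed for the transfer theorem.

### 4.1 Setup and Notation

**Prototypes and captions.** An *instance* consists of:

- the tree $\mathcal T$;
- linearly independent leaf prototypes $\mu_\ell$, specified up to a linear isometry;
- rational caption frequencies $\pi_{k\ell}\ge0$, with $\sum_k\pi_{k\ell}=1$ and $\pi_{k\ell}>0$ exactly when $\ell\in L_k$.

An internal prototype $\mu_k$ is the average of the leaf prototypes in $L_k$. There are $n$ images per leaf and $N=nm$ in total. Image $j$ has a fixed leaf $y_j$ and a fixed caption $c_j$. Exactly $n\pi_{k\ell}$ images of leaf $\ell$ have caption $k$, and $N_k=n\sum_\ell\pi_{k\ell}$.

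Captions are *balanced* if all leaves have depth $L$ and all positive frequencies equal $1/(L+1)$. The synthetic experiments of [2] use balanced captions.

**Assumption 4.1 (Isotropic variation).** The images are $z_j=\mu_{y_j}+\varepsilon_j$ with $\varepsilon_j=\sigma Ux_j$ and $\sigma>0$. The fixed matrix $U$ has $d$ orthonormal columns. The $x_j$ are i.i.d., either standard Gaussian in $\mathbb R^d$ or uniform on $\{\pm1\}^d$.

The Gaussian case with $U=I$ is the variation simulated in [2]. The sign case gives images of exactly unit norm if the range of $U$ is orthogonal to the prototypes and $\|\mu_\ell\|^2+\sigma^2d=1$.

We fix a failure probability $\epsilon\in(0,1/2)$. **Constants $c,C>0$ depend only on the instance and $\epsilon$**, and may change between occurrences. Matrix norms are Frobenius norms unless marked otherwise.

**Two objectives.** Let $Z$ have columns $z_j$, and let $A$ have the text embeddings $a_k$ as columns. In terms of the logits $S=A^\top Z$, the symmetric InfoNCE loss of [2] is
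$$F(S)=-\sum_jS_{c_jj}+\frac12\sum_j\log\sum_ke^{S_{kj}}+\frac12\sum_kN_k\log\sum_je^{S_{kj}}.$$

The *ridge problem* minimizes $F(A^\top Z)+\frac\lambda2\|A\|^2$. It has a unique minimizer $A^*$.

The *normalized problem* minimizes $F(A^\top Z)$ subject to $\|a_k\|=\beta$ for all $k$. This is the same as using unit-norm text embeddings at inverse temperature $\beta$. For this problem we define $\lambda:=\sigma\sqrt{dn}/\beta$.

Three quantities govern both problems:
$$h=\log\Big(1+\frac n\lambda\Big),\qquad s=\frac{\sigma\sqrt{dn}}\lambda,\qquad \zeta=\frac{\sigma^2(d+n)}\lambda.$$
Here $h$ is the scale of the prototype component of a text embedding, and $s$ is the scale of its variation component. A small $\zeta$ means that variation has little effect on the logits.

**Caption co-occurrence defines a Laplacian.** Write $\pi_\ell=(\pi_{k\ell})_k$ and set
$$\Lambda=\sum_\ell\big(\operatorname{diag}(\pi_\ell)-\pi_\ell\pi_\ell^\top\big),\qquad \chi_{kk'}=\frac{\Lambda_{kk'}}{\sqrt{\Lambda_{kk}\Lambda_{k'k'}}}.$$
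This sum of multinomial covariances is the Laplacian of the graph with edge weights $\sum_\ell\pi_{k\ell}\pi_{k'\ell}$. Its diagonal is positive. Two nodes are adjacent exactly when one is an ancestor of the other, so
$$\chi_{uv}<0=\chi_{uw}\quad\text{for every admissible }(u,v,w).\tag{1}$$

### 4.2 Reversal Analysis

To measure prediction, let $\varepsilon$ be a fresh variation vector and define
$$\mathcal R(A)=\frac1m\sum_\ell\mathbb E_\varepsilon\,\mathrm{KL}\big(\pi_\ell\,\big\|\,\mathrm{softmax}(A^\top(\mu_\ell+\varepsilon))\big).$$
This is the excess caption cross-entropy over a predictor that knows both the leaf and the caption frequencies.

**Theorem 4.2 (Complete Reversal).** *Suppose Assumption 4.1 holds, and consider either problem. There are constants $c,C$ with the following property. If $\lambda\le n$ and*
$$\eta:=\frac hs+\sqrt\zeta+\frac1{\sqrt d}\le c,$$
*then, with probability at least $1-\epsilon$, every global minimizer $A$ is completely reversed and satisfies*
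$$\max_{k,k'}|\cos(a_k,a_{k'})-\chi_{kk'}|\le C\eta,\qquad \mathcal R(A)\le C\zeta.$$

The proof is in Appendix B. The limiting cosines do not depend on the prototypes, so a large image-side HAS margin does not prevent reversal.

For example, take orthonormal leaves and balanced captions. Off-branch cosines are zero on the image side and tend to zero on the text side. For a descendant $v$ of $u$, as $\eta\to0$,
$$\cos(\mu_u,\mu_v)=\sqrt{m_v/m_u},\qquad \cos(a_u,a_v)\to-\frac1L\sqrt{m_v/m_u}.$$

**Reversal does not require more dimensions than images.** Suppose that $\sigma^2d$ is constant, so that variation and prototypes have comparable norms. As $n\to\infty$, the theorem applies when
$$1+\frac nd\ll\lambda\ll\frac{\sqrt n}{\log n}\qquad\text{or}\qquad \log n\ll\beta\ll\min\Big\{\sqrt n,\frac d{\sqrt n}\Big\}.$$
Both ranges are nonempty whenever $n\log^2n\ll d^2$.

The condition on $\zeta$ bounds $\lambda$ from below. In high dimension we can remove this restriction. Let $\kappa$ be the logarithm of the ratio between the largest and smallest positive caption frequencies.

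**Theorem 4.3 (Reversal at Vanishing Regularization).** *There is a constant $c$ with the following property. Suppose Assumption 4.1 holds, $n\le cd$, and $\sigma^2d\le cn$. Then, with probability at least $1-\epsilon$, the ridge minimizer is completely reversed simultaneously for all $\lambda>0$ satisfying*
$$\lambda\log(1+n/\lambda)\le c\,\sigma\sqrt{dn}\qquad\text{and}\qquad\kappa\le c\log(1+\sigma^2d/\lambda).$$

The proof is in Appendix C. Both conditions hold for all sufficiently small $\lambda$, however small $\sigma>0$ is. For balanced captions the second condition always holds.

### 4.3 Transition Analysis

Let $A^0$ be the ridge minimizer for the same $n$ and $\lambda$ when the variation is set to zero.

**Theorem 4.4 (Prototype–Laplacian Decomposition).** *For all $\lambda>0$ and all non-root $k$, we have $ch\le\|a^0_k\|\le Ch$. Suppose Assumption 4.1 holds and $\eta':=\sqrt\zeta+d^{-1/2}+\sigma\sqrt{d/n}\le c$. Then, with probability at least $1-\epsilon$,*
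$$\big\|A^{*\top}A^*-A^{0\top}A^0-s^2\Lambda\big\|\le C\eta'(h^2+s^2).$$

The proof is in Appendix D. For small $\eta'$, the ratio $s/h$ therefore decides the geometry. When it is small, the non-root cosines are close to their noiseless values. When it is large, they are close to $\chi$. As $\lambda\to\infty$, the ratio tends to $\sigma\sqrt{d/n}$, the noise scale in [2]. It grows without bound as $\lambda\to0$.

On wide trees, all triplets change order at nearly the same point.

**Corollary 4.5 (All-or-Nothing Transition).** *Take a complete $b$-ary tree of depth $L\ge2$ with $b>2(L+1)$, orthonormal leaf prototypes, and balanced captions. Under Assumption 4.1, consider parameters with $d\to\infty$, $\zeta\to0$, $\lambda/n\to0$, and*
$$\Big(\frac{s}{(L+1)h}\Big)^2\to x\in[0,\infty).$$
*With probability tending to one, the ridge minimizer*

- *satisfies HAS if $x<1-2(L+1)/b$;*
- *is completely reversed if $x>1+3(L+1)/b$.*

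The proof is in Appendix E.

### 4.4 The Optimal Regularization for Transfer

We recall the InfoNCE guarantee of [2]. Call an instance *leaf-uniform* if $\pi_{k\ell}$ is constant over $\ell\in L_k$ for each non-root $k$. Put $\xi_k=\frac12+\frac N{2MN_k}$. Let $\xi_{\max}$, $N_{\min}$ and $\rho_{\min}$ be the largest $\xi_k$, the smallest $N_k$ and the smallest $\|\mu_k\|$ over non-root nodes. With the universal constant $C_0$ of [2], define
$$D=\xi_{\max}\|\mu_{\rm root}\|+C_0\sigma\left(\sqrt{\frac{d+\log(8(M-1)/\epsilon)}{N_{\min}}}+\xi_{\max}\sqrt{\frac{d+\log(8/\epsilon)}N}\right),\qquad\tau=\frac{16D}{\rho_{\min}}.$$

Theorem 4.9 of [2] assumes leaf-uniform captions, independent centered $\sigma$-sub-Gaussian variation in $\mathbb R^d$, and $0<D<\rho_{\min}/8$. It gives a threshold $\lambda_0$ such that, for each $\lambda\ge\lambda_0$, with probability at least $1-\epsilon$,
$$\mathrm{Viol}^{\rm txt}_0(u)\le\mathrm{Viol}^{\rm img}_\tau(u)\quad\text{at every anchor }u.\tag{2}$$
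The two sides are evaluated on $A^*$ and on the prototypes, respectively. The threshold constructed in [2, Appendices E and F] is at least $cn^{5/2}$.

Let $\gamma$ be the minimum of $\cos(\mu_u,\mu_v)-\cos(\mu_u,\mu_w)$ over admissible triplets. If $\tau<\gamma$, then (2) certifies exact text-side HAS.

**Theorem 4.6 (The Optimal Threshold Is Linear).** *Fix a leaf-uniform instance.*

1. *Under the hypotheses just recalled and $\sigma\le1$, guarantee (2) holds with $\lambda_0=Cn$.*
2. *Suppose $16\xi_{\max}\|\mu_{\rm root}\|/\rho_{\min}<\gamma$. There are constants $\sigma\in(0,1]$ and $c>0$ such that, for all large $n$, Gaussian variation with $d=n$ satisfies those hypotheses and $\tau<\gamma$. Yet at $\lambda=cn$, the minimizer is completely reversed with probability at least $1-\epsilon$.*

*Every tree in Section 3 carries an instance satisfying the hypothesis of part 2.*

The proof is in Appendix F.

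**Limitations.** We do not track how the constants depend on the taxonomy or on the conditioning of the prototypes. Our reversal theorems need $d$ to be large in terms of both. They concern global minimizers with free text embeddings and fixed images, and make no claim that pretrained CLIP models are reversed. We do not treat linearly dependent prototypes, or the range $\lambda\lesssim\sigma^2n$ when $n\gtrsim d$.

## 5 Conclusion

Hypernym captions attract related concepts through their shared prototypes and repel them through the variation of individual images. Regularization determines which effect sets the cosines. The transfer theorem can therefore be improved to a threshold linear in the sample size, and no further under its hypotheses. A guarantee for weaker regularization or normalized embeddings needs an additional restriction, for instance on the variation, the temperature or the text encoder. Moreover, a text model can violate every HAS inequality while predicting the caption distribution almost perfectly.

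## A Supporting Lemmas

Put $Y_{kj}=\mathbf 1[c_j=k]$, $J_{\ell j}=\mathbf 1[y_j=\ell]$ and $\Pi=\pi J$. Call $(k,\ell)$ *on-path* if $\ell\in L_k$, and call $(k,j)$ on-path if $(k,y_j)$ is.

Write $Z=Z^0+E$, where $Z^0$ has columns $\mu_{y_j}$ and $E$ has columns $\varepsilon_j$. Let $P$ be the orthogonal projection onto the span of the prototypes. Since $YJ^\top=n\pi$ and $JJ^\top=nI$,
$$Z^0(Y-\Pi)^\top=0,\qquad(Y-\Pi)(Y-\Pi)^\top=n\Lambda.\tag{3}$$
The prototypes therefore cancel exactly in
$$G:=Z(Y-\Pi)^\top=E(Y-\Pi)^\top.$$
We denote the columns of $G$ by $g_k$.

Each theorem uses fewer than ten probability estimates. We give each failure probability $\epsilon/10$ unless stated otherwise.

### A.1 Decomposition of the loss

A *reference* is a pair of deterministic $M\times N$ matrices $(q,r)$, where each column of $q$ and each row of $r$ is a probability vector. For a reference, define $Q_{kj}=\frac12(q_{kj}+N_kr_{kj})$ and
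$$\Gamma(S)=\frac12\sum_j\mathrm{KL}\big(q_{\cdot j}\,\|\,\mathrm{softmax}(S_{\cdot j})\big)+\frac12\sum_kN_k\,\mathrm{KL}\big(r_{k\cdot}\,\|\,\mathrm{softmax}(S_{k\cdot})\big)\ge0.$$
Any nonnegative $Q$ with column sums $1$ and row sums $N_k$ arises from the reference $q=Q$, $r_{kj}=Q_{kj}/N_k$. In that case we write $\Gamma_Q$. The matrix $\Pi$ is an example.

The first lemma is the usual Fenchel duality for log-sum-exp.

**Lemma A.1 (Comparison).** *For any reference, up to a term independent of $A$,*
$$F(A^\top Z)=\Gamma(A^\top Z)-\langle A,Z(Y-Q)^\top\rangle.$$
*Consequently, with $A_Q=Z(Y-Q)^\top/\lambda$, every $A'$ satisfies*
$$\Gamma(A^{*\top}Z)+\tfrac\lambda2\|A^*-A_Q\|^2\le\Gamma(A'^\top Z)+\tfrac\lambda2\|A'-A_Q\|^2.\tag{4}$$

*Proof.* For a probability vector $p$,
$$\log\sum_ie^{x_i}=\mathrm{KL}(p\,\|\,\mathrm{softmax}(x))+p^\top x-\sum_ip_i\log p_i.$$
Apply this to every column and row of the logits. Then add the ridge penalty and complete the square. ∎

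**Lemma A.2 (Fitting a reference).** *Let $Q\ge0$ have column sums $1$ and row sums $N_k$, and be positive exactly on-path. Suppose that, for some $t_0$, we have $S_{kj}=\log Q_{kj}+t_0$ on-path and $S_{kj}\le t_0-h$ elsewhere. Then $\Gamma_Q(S)\le C\lambda$.*

*Proof.* Each column divergence is at most $\log(1+Me^{-h})$. The divergence in row $k$ is at most $\log(1+Ne^{-h}/N_k)$. Hence $\Gamma_Q(S)\le MNe^{-h}$, and $e^{-h}\le\lambda/n$. ∎

For $X\in\mathbb R^{M\times m}$, linear independence gives a unique matrix $B(X)$, with columns in the prototype span, such that $B(X)^\top Z^0=XJ$. It satisfies $\|B(X)\|\le C\|X\|$.

Let $X^h_{k\ell}$ equal $\log\pi_{k\ell}$ on-path and $-h$ elsewhere, and put $B^h=B(X^h)$. If $\lambda\le n$, then $h\ge\log2$, so
$$\|B^h\|\le Ch,\qquad\Gamma_\Pi(X^hJ)\le C\lambda.\tag{5}$$

### A.2 Concentration

We use the norm $\|X\|_{\psi_1}=\inf\{t:\mathbb Ee^{|X|/t}\le2\}$ and the standard moment characterizations of sub-Gaussian and sub-exponential variables [11, Chapter 2].

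**Lemma A.3 (Random logit perturbations).** *Let $S$ be deterministic. If every entry of $\Delta$ has $\psi_1$-norm at most $\omega\le1$, then $\mathbb E\,\Gamma(S+\Delta)\le2\Gamma(S)+2N\omega^2$. The entries need not be independent.*

*Proof.* Consider one row or column, with reference $p$, logits $x$ and perturbation $\delta$. Put $p'=\mathrm{softmax}(x)$ and $K=\mathrm{KL}(p\|p')$. Using $\log y\le y-1$,
$$\mathrm{KL}(p\,\|\,\mathrm{softmax}(x+\delta))-K=\log\sum_ip'_ie^{\delta_i}-p^\top\delta\le\sum_ip'_i(e^{\delta_i}-1-\delta_i)+(p'-p)^\top\delta.$$
Expanding $\mathbb Ee^{|\delta_i|/\omega}\le2$ in a power series gives $\mathbb E|\delta_i|\le\omega$ and $\mathbb E(e^{\delta_i}-1-\delta_i)\le\omega^2$. By Pinsker's inequality, the right side has expectation at most $\omega^2+\omega\sqrt{2K}\le K+2\omega^2$. The weights of the divergences in $\Gamma$ sum to $N$. ∎

**Lemma A.4 (Logits of the variation).** *Let the $\varepsilon_j$ be independent, centered and $\sigma$-sub-Gaussian in a fixed $d$-dimensional subspace. Fix a vector $b$, an orthogonal projection $P'$, and $f\in\mathbb R^N$ with entries bounded by a constant. Then*
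$$\|b^\top\varepsilon_j\|_{\psi_1}\le C\sigma\|b\|,\qquad\|(P'Ef)^\top\varepsilon_j\|_{\psi_1}\le C\sigma^2(d+\sqrt{dn}).$$

*Proof.* The first bound is immediate. For the second, write the variable as $f_j\|P'\varepsilon_j\|^2+g^\top P'\varepsilon_j$, where $g=\sum_{i\ne j}f_i\varepsilon_i$. Summing over coordinates shows that $\|\varepsilon_j\|^2$ has $\psi_1$-norm at most $C\sigma^2d$.

The vector $g$ is $C\sigma\sqrt n$-sub-Gaussian and independent of $\varepsilon_j$. Conditioning on $\varepsilon_j$ gives, for $p\ge1$,
$$\|g^\top P'\varepsilon_j\|_{L^p}\le C\sigma\sqrt{pn}\,\big\|\|\varepsilon_j\|\big\|_{L^p}\le Cp\,\sigma^2\sqrt{dn}.\qquad∎$$

We write $\omega_0=\sigma^2(d+\sqrt{dn})/\lambda$. Directly from the definitions,
$$\sigma s\le\omega_0\le2\zeta,\qquad n\omega_0^2\le2\zeta\lambda s^2.\tag{6}$$

**Lemma A.5 (Geometry of $G$).** *Under Assumption 4.1, there is an event $\mathcal E$ of probability at least $1-\epsilon/5$ on which*
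$$\Big\|\frac{G^\top G}{\sigma^2dn}-\Lambda\Big\|\le\frac C{\sqrt d},\qquad\|PG\|\le C\sigma\sqrt n.$$
*Suppose $d\ge C$ and $\mathcal E$ holds. Then $\|g_k\|$ and $\|(I-P)g_k\|$ are both of order $\sigma\sqrt{dn}$. If also $\|a_k-t_kg_k\|\le\delta t_k\|g_k\|$ for all $k$, with $t_k>0$ and $\delta<1$, then*
$$|\cos(a_k,a_{k'})-\chi_{kk'}|\le4\delta+C/\sqrt d.$$

*Proof.* By (3), the $d$ rows of $U^\top G$ are i.i.d. and centered, with covariance $\sigma^2n\Lambda$. Their entries have fourth moments at most $C\sigma^4n^2$. Therefore
$$\mathbb E\|G^\top G-\sigma^2dn\Lambda\|^2\le C\sigma^4n^2d,\qquad\mathbb E\|PG\|^2\le\sigma^2mn\operatorname{tr}\Lambda.$$
Markov's inequality gives $\mathcal E$, and the norm estimates follow from $\Lambda_{kk}>0$. For the last claim, use
$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|y\|},\tag{7}$$
as in the cosine stability lemma of [2]. ∎

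## B Proof of Theorem 4.2 (Complete Reversal)

**Step 1: Put both problems in one form.** Work on $\mathcal E$. Set $\lambda_k=\lambda$ for the ridge problem and $\lambda_k=\|g_k\|/\beta$ for the normalized problem, where $\beta=s$. In both cases $\lambda_k$ is of order $\lambda$, and $\|g_k\|/\lambda_k$ is of order $s$.

Apply Lemma A.1 with reference $\Pi$. On its feasible set, either objective equals
$$\Gamma_\Pi(A^\top Z)+\sum_k\frac{\lambda_k}2\Big\|a_k-\frac{g_k}{\lambda_k}\Big\|^2\tag{8}$$
up to a term independent of $A$. For the normalized problem, this uses that each $\|a_k\|$ is fixed.

**Step 2: Construct a feasible point.** Let $b_k$ be the columns of $B^h$, and put $g_k^\perp=(I-P)g_k$. Define $a'_k=b_k+\theta_kg_k^\perp$, where
$$\theta_k=\frac1\lambda\quad\text{(ridge)},\qquad\theta_k=\frac{\sqrt{\beta^2-\|b_k\|^2}}{\|g_k^\perp\|}\quad\text{(normalized)}.$$
The square root is defined because $\|b_k\|\le Ch\le C\eta s\le s$. The point is feasible because $b_k\perp g_k^\perp$. In both cases $0\le\theta_k\le C/\lambda$.

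For the ridge problem, $a'_k-g_k/\lambda=b_k-Pg_k/\lambda$. For the normalized problem, (7) gives
$$\|a'_k-g_k/\lambda_k\|\le2\|b_k\|+2\beta\|Pg_k\|/\|g_k\|.$$
Thus in both cases
$$\|a'_k-g_k/\lambda_k\|\le C(h+s/\sqrt d).\tag{9}$$

**Step 3: Bound its divergence.** Set $\theta_k=0$ outside $\mathcal E$. Then $A'^\top Z=X^hJ+\Delta$ always holds, with
$$|\Delta_{kj}|\le|b_k^\top\varepsilon_j|+(C/\lambda)\,|(g_k^\perp)^\top\varepsilon_j|.$$
By Lemma A.4, $h\le s$ and (6), each entry of $\Delta$ has $\psi_1$-norm at most $C\omega_0\le1$. Lemma A.3, (5), (6) and Markov's inequality give
$$\Gamma_\Pi(A'^\top Z)\le C\lambda(1+\zeta s^2).\tag{10}$$

**Step 4: Compare with a minimizer.** Substitute (9) and (10) into (8), and recall that $h\ge\log2$. Every global minimizer $A$ satisfies
$$\Gamma_\Pi(A^\top Z)+\lambda\sum_k\|a_k-g_k/\lambda_k\|^2\le C\lambda\eta^2s^2.\tag{11}$$
Lemma A.5 with $\delta=C\eta$ gives the cosine bound. For small enough $c$, (1) then gives complete reversal.

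**Step 5: Bound the prediction error.** The function $f_\ell(x)=\mathrm{KL}(\pi_\ell\|\mathrm{softmax}(x))$ is convex and $2$-Lipschitz. Let $\bar\varepsilon_\ell$ be the mean variation in leaf $\ell$. Jensen's inequality and (11) give
$$\frac1m\sum_\ell f_\ell\big(A^\top(\mu_\ell+\bar\varepsilon_\ell)\big)\le\frac2N\Gamma_\Pi(A^\top Z)\le\frac{C\lambda s^2}n\le C\zeta.$$
By Markov's inequality, $\max_\ell\|\bar\varepsilon_\ell\|\le C\sigma\sqrt{d/n}$. We also have $\|A\|\le Cs$ and $\mathbb E_\varepsilon\|A^\top\varepsilon\|\le\sigma\|A\|$. Replacing $\bar\varepsilon_\ell$ by a fresh $\varepsilon$ therefore costs at most $C\sigma s(1+\sqrt{d/n})=C\omega_0\le C\zeta$. ∎

## C Proof of Theorem 4.3 (Vanishing Regularization)

**Step 1: Fix an event that does not depend on $\lambda$.** Put $\nu=\sigma^2d$, $E^\perp=(I-P)E$ and $H=E^{\perp\top}E^\perp$. We use the following case of [11, Theorem 4.6.1]. If a $d\times N$ matrix $V$ has i.i.d. standard Gaussian or sign entries, then with probability at least $1-2e^{-y^2}$,
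$$\|V^\top V/d-I\|_{\rm op}\le C\max(\delta,\delta^2),\qquad\delta=(\sqrt N+y)/\sqrt d.$$
Also, $\mathbb E\|PE\|^2\le\sigma^2mN$. Hence, with the required probability, $\mathcal E$ holds and
$$\|PE\|\le C\sqrt{\nu n/d},\qquad\|H-\nu I\|_{\rm op}\le C\nu\sqrt{n/d}.$$
Since $n/d$ is small, these bounds imply
$$\|E^\perp H^{-1}\|_{\rm op}\le\frac C{\sqrt\nu},\qquad\Big\|E^\perp H^{-1}-\frac E\nu\Big\|_{\rm op}\le C\sqrt{\frac n{d\nu}}.\tag{12}$$

The rest of the proof is deterministic. Fix $\lambda$ as in the theorem. The function $\lambda\log(1+n/\lambda)$ is increasing and equals $n\log2$ at $\lambda=n$. The hypotheses therefore force $\lambda\le n$.

**Step 2: Choose a reference that partly memorizes the captions.** Let $p$ be the smallest positive frequency. Let $t>0$ solve $t(1+p(e^t-1))=\nu/\lambda$. Since $\nu/\lambda\le te^t\le e^{2t}-1$,
$$t\ge\tfrac12\log(1+\nu/\lambda).\tag{13}$$
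Put $\varphi=1/(1+p(e^t-1))$ and $Q=(1-\varphi)Y+\varphi\Pi$. Then $A_Q=\varphi G/\lambda=tG/\nu$. Its columns have norm of order $s':=t\sqrt{n/\nu}$.

For on-path $(k,j)$ with $y_j=\ell$,
$$\log Q_{kj}=\log\varphi+\log\pi_{k\ell}+t_{k\ell}Y_{kj},\qquad t_{k\ell}=\log\Big(1+\frac p{\pi_{k\ell}}(e^t-1)\Big)\in[t-\kappa,t].$$
Let $S'$ equal $\log Q-\log\varphi$ on-path and $-h$ elsewhere. Lemma A.2 with $t_0=-\log\varphi>0$ gives $\Gamma_Q(S')\le C\lambda$.

**Step 3: Interpolate these logits.** Write
$$S'=(X^h+t\pi)J+W,\qquad W=t(Y-\Pi)+\Xi.$$
The matrix $\Xi$ is supported on the support of $Y$, where its entries are $t_{k\ell}-t$. Thus $\|\Xi\|\le\kappa\sqrt N$.

Put $B=B(X^h+t\pi)$, so that $\|B\|\le C(h+t)$. Define
$$A'=B+E^\perp H^{-1}(W-B^\top E)^\top.$$
Since $E^{\perp\top}Z=H$, we have $A'^\top Z=S'$. Moreover, $\|B^\top E\|=\|B^\top PE\|\le C\sqrt\nu\|B\|$. Now (3), (4), (12) and $h\ge\log2$ give
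$$\frac{\|A^*-A_Q\|}{s'}\le C\left(\frac h{s'}+\sqrt{\frac\nu n}+\frac\kappa t+\sqrt{\frac nd}\right).\tag{14}$$

**Step 4: Bound the error uniformly.** The last three terms in (14) tend to zero with $c$, by the hypotheses and (13).

If $\lambda\ge\nu$, then (13) gives $t\ge\nu/(4\lambda)$. Hence $h/s'\le4h/s\le4c$.

If $\lambda<\nu$, use $h\le\log(1+n/\nu)+\log(1+\nu/\lambda)$ and (13) to get
$$h/s'\le2\sqrt{\nu/n}\,\big(1+\log_2(1+n/\nu)\big).$$
This also tends to zero with $c$. Since $d\ge1/c$, Lemma A.5 and (1) finish the proof. ∎

## D Proof of Theorem 4.4 (Prototype–Laplacian Decomposition)

**Step 1: Bound the noiseless embeddings.** Take as reference the column and row softmaxes of $S^0=A^{0\top}Z^0$. Then $\Gamma(S^0)=0$ and $\nabla F(S^0)=Q-Y$. Columns from the same leaf coincide, so $Q=\bar QJ$ for an $M\times m$ matrix $\bar Q$. For the same reason $r_{kj}\le1/n$, so the entries of $\bar Q$ are bounded by a constant. Stationarity reads
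$$\lambda a_k^0=n\sum_\ell(\pi_{k\ell}-\bar Q_{k\ell})\mu_\ell.\tag{15}$$

If $\lambda\ge n$, this gives $\|A^0\|\le Cn/\lambda\le Ch$. If $\lambda\le n$, apply (4) to the noiseless problem with reference $\Pi$ and $A'=B^h$. There $A_\Pi=0$, so (5) again gives $\|A^0\|\le Ch$.

For a non-root $k$, choose $\ell\notin L_k$ and put $y=\|a_k^0\|$. Linear independence and (15) give
$$\lambda y\ge cn\bar Q_{k\ell}\ge cn\frac{N_k}{2N}e^{-Cy}.$$
Thus $e^{(C+1)y}\ge1+ye^{Cy}\ge1+cn/\lambda$. Concavity of the logarithm gives $y\ge ch$.

**Step 2: Add the variation.** Keep the reference given by $S^0$, and put $\widetilde G=E(Y-Q)^\top$. By (15), $A_Q=A^0+\widetilde G/\lambda$. Take
$$A'=A^0+(I-P)\widetilde G/\lambda.$$
Then $A'^\top Z=S^0+A'^\top E$. By Lemma A.4, the entries of $A'^\top E$ have $\psi_1$-norm at most $C(\sigma h+\omega_0)$. This is at most $1$, because $h\le\sqrt{n/\lambda}$ implies $\sigma h\le\sqrt\zeta$. Lemma A.3 and (6) give
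$$\mathbb E\,\Gamma(A'^\top Z)\le C\lambda\zeta(h^2+s^2).$$
We also have $\mathbb E\|A'-A_Q\|^2=\mathbb E\|P\widetilde G\|^2/\lambda^2\le Cs^2/d$.

**Step 3: Replace $\widetilde G$ by $G$.** By (15) and linear independence, $\|\pi-\bar Q\|\le C\lambda h/n$. Hence
$$\frac{\mathbb E\|\widetilde G-G\|^2}{\lambda^2}=\frac{\sigma^2dn\,\|\pi-\bar Q\|^2}{\lambda^2}\le C\frac{\sigma^2d}nh^2.$$
Together with Step 2, (4) and Markov's inequality, this gives
$$\|A^*-A^0-G/\lambda\|\le C\eta'(h+s).$$
On $\mathcal E$, we have $\|G^\top G/\lambda^2-s^2\Lambda\|\le Cs^2/\sqrt d$. Since $PA^0=A^0$, we also have $\|A^{0\top}G\|/\lambda\le Chs/\sqrt d$. Expanding the Gram matrix proves the theorem. ∎

## E Proof of Corollary 4.5 (All-or-Nothing Transition)

Put $p=L+1$. The fraction of pairs $(k,\ell)$ that are on-path is $\alpha=p/M$. Define $\widehat X_{k\ell}=\mathbf 1[\ell\in L_k]-\alpha$.

**Step 1: Identify the noiseless limit.** This is a maximum-margin argument in the spirit of [12]. Let $X_{k\ell}=\mu_\ell^\top a_k^0$. Orthonormality and (15) give $A^{0\top}A^0=XX^\top$.

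Apply (4) to the noiseless problem with reference $\Pi$ and $A'=B(h\widehat X)$. Lemma A.2 applies with $t_0=h(1-\alpha)+\log p$, so
$$\Gamma_\Pi(XJ)+\tfrac\lambda2\|X\|^2\le C\lambda+\tfrac\lambda2h^2\|\widehat X\|^2.$$
Since $h\to\infty$, we get $\|X/h\|\le\|\widehat X\|+o(1)$.

The column divergence of each leaf has total weight $n/2$, and the root row has weight of order $n$. Each of these divergences is therefore $O(\lambda h^2/n)=O(h^2e^{-h})$. By Pinsker's inequality, the on-path entries in a column of $X$ differ by $o(1)$, and so do the entries of the root row. Hence all on-path entries differ by $o(1)$.

For any probability vector $q$, the log-sum inequality gives
$$\mathrm{KL}(\pi_\ell\|q)\ge-\log\sum_{k:\,\ell\in L_k}q_k\ge\sum_{k:\,\ell\notin L_k}q_k.$$
Thus every other entry of $X$ lies at least $h-O(\log h)$ below the on-path entries.

Any limit point $X^\infty$ of $X/h$ therefore has a common on-path value $y$, and its other entries are at most $y-1$. It follows that
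$$\langle X^\infty,\widehat X\rangle\ge\alpha(1-\alpha)Mm=\|\widehat X\|^2.$$
Since $\|X^\infty\|\le\|\widehat X\|$, we conclude that $X/h\to\widehat X$.

**Step 2: Compute the limiting Gram matrix.** We have $\sigma^2d/n\le\zeta\lambda/n\to0$, so Theorem 4.4 applies. It shows that $A^{*\top}A^*/h^2$ converges in probability to $K=\widehat X\widehat X^\top+xp^2\Lambda$.

Fix an admissible triplet $(u,v,w)$. For non-root $k$, put $e_k=\alpha(m_u+m_k-\alpha m)$. Then
$$K_{uv}=m_v(1-x)-e_v,\qquad K_{uw}=-e_w,\qquad K_{kk}=m_k(1-2\alpha+Lx)+\alpha^2m.$$
Since $\alpha m<p<b\le m_u$ and $m_k\le m/b$, we have $0<e_k<2p/b$. Since $m\ge b^2$, we also have $\alpha<1/2$ and $\alpha^2m<1$.

**Step 3: Compare the cosines.** If $x<1-2p/b$, then $K_{uv}>0>K_{uw}$.

If $x>1+3p/b$, then $Lx\le K_{kk}\le2m_kLx$. Therefore
$$\frac{K_{uv}}{\sqrt{K_{vv}}}<-\frac{x-1}{\sqrt{2Lx}}<-\frac{2p/b}{\sqrt{Lx}}<\frac{K_{uw}}{\sqrt{K_{ww}}}.$$
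There are finitely many triplets and all inequalities are strict. They therefore hold for $A^*$ with probability tending to one. ∎

## F Proof of Theorem 4.6 (Optimal Threshold)

**Step 1: Prove the upper bound.** Let $\bar z_k$ be the mean of the images captioned $k$, and let $\bar z$ be the mean of all images. By [2, Appendix F], with probability at least $1-\epsilon/2$,
$$\|\bar z_k-\xi_k\bar z-\mu_k\|\le D\quad\text{for all non-root }k.$$
It suffices to show that, with probability at least $1-\epsilon/2$,
$$\big\|(\lambda/N_k)a_k^*-(\bar z_k-\xi_k\bar z)\big\|\le D\quad\text{for all non-root }k.\tag{16}$$
Indeed, by (7), each text cosine is then within $8D/\rho_{\min}=\tau/2$ of the corresponding prototype cosine. This implies (2).

Use the uniform reference $q_{kj}=1/M$, $r_{kj}=1/N$. Then $\Gamma(0)=0$, and column $k$ of $A_Q$ is $(N_k/\lambda)(\bar z_k-\xi_k\bar z)$. The hypothesis $D<\rho_{\min}/8$ implies $\sigma^2d\le Cn$.

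Expand $\lambda A_Q^\top Z=(Y-Q)(Z^0+E)^\top(Z^0+E)$. By Lemma A.4 and $\sigma\le1$, each entry has $\psi_1$-norm at most
$$C\big(n+\sigma n+\sigma^2d+\sigma^2\sqrt{dn}\big)\le Cn.$$
For $\lambda\ge Cn$, apply (4) with $A'=A_Q$, followed by Lemma A.3:
$$\mathbb E\|A^*-A_Q\|^2\le C(n/\lambda)^3.$$
The squared errors in (16) thus have total expectation at most $Cn/\lambda$. Linear independence gives $\mu_{\rm root}\ne0$, so $D\ge c$. Markov's inequality proves (16) once $\lambda/n$ exceeds a large enough constant.

**Step 2: Prove the lower bound.** Take $d=n$, Gaussian variation with $U=I$, and $\lambda=\sigma^{3/2}n$. Then $D\le\xi_{\max}\|\mu_{\rm root}\|+C\sigma$, so $\tau<\gamma$ for small $\sigma$. Since $\gamma\le2$, this also gives $D<\rho_{\min}/8$. Furthermore,
$$s=\sigma^{-1/2},\qquad h=\log(1+\sigma^{-3/2}),\qquad\zeta=2\sigma^{1/2}.$$
Fix $\sigma$ small enough and let $n$ be large. Then $\lambda\le n$ and $\eta\le c$, so Theorem 4.2 gives complete reversal.

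**Step 3: Construct an instance on every tree.** Give each non-root on-path caption frequency $1/M$, and give the remaining positive mass to the root. These captions are leaf-uniform.

In $\mathbb R^m$, with standard basis $e_\ell$, put $\mu_\ell=e_\ell-(1-t)\mathbf 1/m$. These vectors are linearly independent for $t>0$. At $t=0$, the root prototype vanishes and all other prototypes are nonzero. Every admissible triplet then satisfies
$$\mu_u^\top\mu_v=\frac1{m_u}-\frac1m>0>-\frac1m=\mu_u^\top\mu_w.$$
By continuity, $16\xi_{\max}\|\mu_{\rm root}\|/\rho_{\min}<\gamma$ for all sufficiently small $t>0$. ∎
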